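# How Many Intermediate Domains Does Gradual Adaptation Need? Threshold Degree, Not Path Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation (GDA) carries a classifier from a labeled source to an unlabeled target through unlabeled intermediate domains. Wang, Li and Zhao (2022) asked how many such domains one should use, and along which path. The prevailing answer is to follow a Wasserstein geodesic in small steps, so that the number of domains grows with the length of the path. We show that on a geodesic the optimal number is instead an algebraic invariant of the classifier: its *threshold degree* $k$, the least degree of a polynomial that represents its sign. More generally, when the data move along polynomial curves of degree $r$, the optimal number is *exactly $rk$*, for every multi-index classifier that satisfies a mild regularity condition. With $rk$ suitably placed domains, two convex programs learn the target from a dimension-free sample of size polynomial in the inverse margin $R$. With one domain fewer, wherever the domains are placed, every algorithm needs $e^{\Omega(R)}$ samples to reach error $0.49$. On a geodesic, halfspaces therefore need one intermediate domain, while intersections of two halfspaces need $\Theta(\log R)$. The lower bound holds even when optimal transport carries every label correctly, so generated domains cannot replace real ones. Its proof turns any threshold-degree lower bound into an additive secret-sharing scheme over the reals.

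## 1 Introduction

A classifier trained on one distribution can fail on another, and unlabeled target data alone may not reveal how to repair it. *Gradual domain adaptation* (GDA) supplies extra information in the form of $T-1$ unlabeled domains on a path from the source to the target. Each of them requires a separate round of data collection, so their number is a basic cost of the method.

Existing theory sets this number by a step-size rule. Kumar et al. (2020) analyze gradual self-training for classifiers with margin $1/R$, and require consecutive domains to be less than $1/R$ apart. A path of length $L$ then takes $T>LR$ steps. Wang et al. (2022) bound the target error by $\varepsilon_0+O(T\Delta+T/\sqrt n)+\widetilde O(1/\sqrt{nT})$, where $\varepsilon_0$ is the source error, $\Delta$ the average step and $n$ the sample size per domain. They conclude that the best path is a Wasserstein geodesic, traversed in about $L/\Delta$ steps, and they leave open how to construct it from unlabeled data. He et al. (2024) go on to generate evenly spaced domains by optimal transport.

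These prescriptions come from optimizing an upper bound for one algorithm. They do not say what the problem itself demands. We therefore ask:

> *On a Wasserstein geodesic, what is the least number of real intermediate domains from which any algorithm can learn the target? What determines this number, and can generated domains reduce it?*

We answer these questions for multi-index classifiers, which apply a fixed decision rule to an unknown linear image of the input. The answer is the threshold degree $k$ of the rule. If points follow polynomial trajectories of degree $r$, with geodesics as the case $r=1$, then

$$\text{optimal number of intermediate domains}\;=\;r\cdot k .$$

The sample complexity is polynomial in $R$ at this number and exponential in $R$ below it (Theorem 3). Our bounds also cover rules whose degree grows with $R$. On a geodesic they give the following counts.

| Classifier | Intermediate domains needed |
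|---|---|
| Halfspace | exactly $1$ |
| Any regular rule of threshold degree $k$ | exactly $k$ |
| Intersection of two halfspaces | $\Theta(\log R)$, for quasi-polynomial sample size |
| Parity of $\lfloor R/72\rfloor$ halfspaces | exactly $\lfloor R/72\rfloor$, for any dimension-free sample size |

For a path of constant length, the step-size rule asks for order $R$ domains in every row. It gives the right order only in the last one.

The upper bound is short. Class moments of order $k$ are polynomials of degree $rk$ in time, so they can be measured near the source and extrapolated to the target. The main contribution is the converse: in the worst case, no other feature of the data saves even one domain. To prove it, we split a labeled point into $k$ random summands, any $k-1$ of which are independent of the label. We then design trajectories on which one summand vanishes at each relevant observation time.

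## 2 Related Work

**Gradual Domain Adaptation.** Kumar et al. (2020) gave the first guarantee for gradual self-training, and Wang et al. (2022) introduced the question of the optimal path. Saberi et al. (2024) control error propagation by distributionally robust optimization over a restricted family of distributions. These guarantees are all stated in terms of the distances between consecutive domains. Another line of work generates intermediate domains by feature interpolation (Abnar et al., 2021), optimal transport (He et al., 2024) or flows (Chen et al., 2026; Huang et al., 2026). We know of no earlier characterization of the number of real domains that are necessary.

**Learning from Moments.** Chow (1961) showed that a halfspace is determined by its correlations with affine functions. Patrini et al. (2016) observed that certain losses depend on the labels only through a mean vector. We use one such loss, the double hinge of du Plessis et al. (2015). Lampert (2015) extrapolates kernel mean embeddings to predict future distributions. Our algorithm combines these ideas with pseudo-labeling.

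**Threshold Degree and Indistinguishability.** Threshold degree goes back to Minsky and Papert (1969). Its dual witnesses are pairs of distributions with matching moments. Bogdanov et al. (2016) read such pairs as secret-sharing schemes whose shares are the *coordinates* of a Boolean input. We need shares that are *summands* of the input, and their number may far exceed its dimension. We construct them with a Newton-type multivariate interpolation in the spirit of Kergin (1980). Distinct distributions with finitely many equal projections are also classical in tomography (Rényi, 1952). Here they must in addition respect a prescribed classifier at all times.

## 3 Preliminaries

**Notation.** Labels lie in $\{\pm1\}$. We write $\|\cdot\|$ for Euclidean and operator norms, and $W_p$ for the $p$-Wasserstein distance. For a polynomial or Laurent polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients.

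### 3.1 Problem Setup

**Paths.** A *path* is a random trajectory $(X_t)_{t\in[0,1]}$ in the unit ball of $\mathbb R^d$, together with a label $Y$. The domain $\mu_t$ is the law of $(X_t,Y)$. The path has *degree $r$* if $t\mapsto X_t$ is almost surely a polynomial of degree at most $r$. The target error of a classifier $h$ is $\operatorname{err}(h)=\Pr[h(X_1)\ne Y]$.

**Gradual Domain Adaptation.** A *schedule* is a deterministic sequence $0=t_0<t_1<\dots<t_T=1$, known to the learner. It has $T-1$ intermediate domains. The learner receives a set $S_0$ of $n$ labeled samples from $\mu_0$. For each $j\ge1$ it also receives a set $S_j$ of $n$ unlabeled samples from $\mu_{t_j}$. All samples are independent. In our lower bounds the learner may be randomized and computationally unbounded.

**Definition 1 (Links and Separation).** A *link* $A=(A_+,A_-)$ is a pair of disjoint nonempty closed subsets of $\mathbb R^m$. For $R\ge1$, a path is *$(A,R)$-separated* if, for every $t\in[0,1]$, there are a linear map $U_t:\mathbb R^d\to\mathbb R^m$ with $\|U_t\|\le R$ and a sign $\sigma_t$ such that
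$$U_tX_t\in A_{\sigma_tY}\quad\text{almost surely.}$$

The learner knows $A$ and $R$, but not $U_t$ or $\sigma_t$. For example, let $A_y=\{z:yg(z)\ge1\}$ for a $1$-Lipschitz network $g$. Separation then says that each domain is classified with margin one by an $R$-Lipschitz network $\pm g(U_tx)$. The *halfspace link* is the case $m=1$, $g(z)=z$.

**Definition 2 (Threshold Degree).** The *threshold degree* $\deg A$ is the least degree of a polynomial $P$ with $yP\ge1$ on $A_y$ for both labels $y$. The link is *regular* if $\deg A$ is finite and equals $\deg K$ for some compact link $K$ with $K_y\subset\operatorname{int}A_y$.

Regularity says that the degree survives a slight shrinking of the two classes. Every compact link has finite degree, by the Weierstrass theorem, and all its sufficiently small closed neighborhoods are regular of that same degree. The halfspace link is regular of degree one.

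**Remarks on Geodesics.** For $1<p<\infty$, a constant-speed $W_p$ geodesic in Euclidean space moves mass along straight lines (Villani, 2009, Chapter 7). Hence a geodesic of labeled domains, or a pair of class-conditional geodesics with fixed class proportions, is a path of degree one. Our upper bound covers all such paths.

For lower bounds we use a more demanding notion. A *geodesic path* is a path of degree one for which $(X_s,X_t)$ is an optimal $W_p$ coupling for all $s,t$ and all $p\in[1,\infty]$. This must hold both for the input marginals and within each class.

### 3.2 Extrapolated Self-Training

Let $\Phi$ map inputs into the unit ball of a Euclidean space, and put $f_w(x)=\langle w,\Phi(x)\rangle$. A domain is *$W$-separable* if $Yf_w(X)\ge1$ almost surely for some $\|w\|\le W$. This forces $W\ge1$. The *signed mean* of the path is
$$\Gamma(t)=\mathbb E[Y\Phi(X_t)].$$
Given unlabeled data $S$ and an estimate $\widehat\Gamma$ of the signed mean, define
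$$\operatorname{Fit}(S,\widehat\Gamma)\in\arg\min_{\|w\|\le W}\ \frac1n\sum_{x\in S}\max\{1,|f_w(x)|\}-\langle w,\widehat\Gamma\rangle .$$

The algorithm has an integer parameter $D\ge1$ and a speed bound $V\ge1$. It uses $D$ intermediate domains, with $t_j=j/(2DVW)$ for $0\le j\le D$ and $t_{D+1}=1$.

1. Compute $\widehat\Gamma_0=\frac1n\sum_{(x,y)\in S_0}y\Phi(x)$ and $w_0=\operatorname{Fit}(S_0,\widehat\Gamma_0)$.
2. For $1\le j\le D$, pseudo-label $S_j$ and compute $\widehat\Gamma_j=\frac1n\sum_{x\in S_j}\operatorname{sign}(f_{w_0}(x))\Phi(x)$.
3. Extrapolate: $\widehat\Gamma=\sum_{j=0}^D\alpha_j\widehat\Gamma_j$, where $\alpha_j=\prod_{0\le i\le D,\,i\ne j}\frac{1-t_i}{t_j-t_i}$.
4. Return $\widehat h=\operatorname{sign}f_{\widehat w}$, where $\widehat w=\operatorname{Fit}(S_{D+1},\widehat\Gamma)$.

Both optimization problems are convex and can be written using only the kernel $\langle\Phi(x),\Phi(x')\rangle$.

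## 4 Theoretical Analyses

We first bound the error of extrapolated self-training (Theorem 1). We then convert threshold degree into secret sharing (Lemma 2), which yields a lower bound against all learners (Theorem 2). Together, the two bounds determine the optimal number of domains (Theorem 3). All proofs are in Appendix A.

### 4.1 Error Bound for Extrapolated Self-Training

Let $\varphi(u)=\max\{1,|u|\}-u$. This loss is nonnegative, vanishes for $u\ge1$, and is at least $1-u$. In particular, it dominates the classification error. The first lemma shows that the signed mean can stand in for the labels.

**Lemma 1 (The Signed Mean Suffices).** *Let $S$ consist of $n$ independent inputs from a $W$-separable domain with signed mean $\Gamma$. For any random vector $\widehat\Gamma$, possibly dependent on $S$, the solution $w=\operatorname{Fit}(S,\widehat\Gamma)$ satisfies*
$$\mathbb E\,\varphi(Yf_w(X))\le2W\,\mathbb E\|\widehat\Gamma-\Gamma\|+\frac{2W}{\sqrt n},$$
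*where $(X,Y)$ is a fresh sample from the domain.*

**Theorem 1 (Upper Bound).** *Suppose that $\mu_0$ and $\mu_1$ are $W$-separable, that $t\mapsto\Phi(X_t)$ is almost surely $V$-Lipschitz, and that $\Gamma$ is $D+1$ times continuously differentiable. Then*
$$\mathbb E\operatorname{err}(\widehat h)\le\frac{36W^2(4eVW)^D}{\sqrt n}+\frac{2W}{(D+1)!}\sup_t\|\Gamma^{(D+1)}(t)\|. \tag{1}$$
*In particular, let $P$ be a polynomial of degree at most $k$, with $k\ge1$, such that $yP\ge1$ on $A_y\cap\{\|z\|\le R\}$ for both $y$. Take*
$$\Phi(x)=\frac{(x^{\otimes j})_{j=0}^k}{\sqrt{k+1}},\qquad W=\sqrt{k+1}\,\|P\|_1R^k,\qquad D=rk,\qquad V=2D^2.$$
*Then (1) holds on every $(A,R)$-separated path of degree $r$, and its second term is zero.*

**Remark.** The second term in (1) handles paths that are not polynomial. Consider a rotation $X_t=e^{tB}X_0$, with $B$ skew-symmetric, and keep $\Phi$ and $W$ as above. The $j$th derivative of $\Phi(X_t)$ has norm at most $(k\|B\|)^j$. Hence $D=O(k\|B\|+\log(W/\varepsilon))$ intermediate domains give error $\varepsilon$ once $n$ is large enough.

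### 4.2 A Secret-Sharing View of GDA

Matching a few moments does not fool an arbitrary learner, which sees samples from entire distributions. The next lemma upgrades equality of moments to exact equality of distributions.

**Lemma 2 (Additive Sharing).** *Let $0<\delta\le1\le\rho$. Let $K$ be a compact link in the ball of radius $\rho$ in $\mathbb R^m$, with $\deg K\ge k$. For $1\le q\le k$, set*
$$Q=\frac{8mk\rho}{\delta},\qquad M=\rho\,Q^{9k/(k-q+1)}. \tag{2}$$
*There are two laws $\mathcal S_+$ and $\mathcal S_-$ on tuples $(\xi_1,\dots,\xi_q)\in(\mathbb R^m)^q$ with the following properties.*

1. *Under $\mathcal S_y$, the sum $\xi_1+\dots+\xi_q$ lies within distance $\delta$ of $K_y$.*
2. *For each $i$, the tuple $(\xi_j)_{j\ne i}$ has the same law under $\mathcal S_+$ and $\mathcal S_-$.*
3. *Under either law, $\mathbb E\exp\big(\sum_i\|\xi_i\|/M\big)\le e$.*

The choice $q=k$ loses nothing in the degree, and gives our exact count. The choice $q\le k/2$ makes $M$ polynomial in all parameters, which lets the degree grow with $R$.

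### 4.3 Lower Bound for All Algorithms

Consider the trajectory $\sum_i\psi_i(t)\xi_i$, where each $\psi_i$ is a polynomial of degree at most $r$ with $\psi_i(\tau)=1$. Near time $\tau$ it displays its label. At a root of any $\psi_i$ it reveals nothing about the label. With $k$ shares, we can prescribe $rk$ such roots.

We place many of these trajectories in separate coordinate blocks, so that some block displays the label at every time. Blocks used early are hidden at all late observations, and blocks used late are hidden at all early ones. The learner then cannot tell whether the two groups encode the label with the same sign.

**Theorem 2 (Lower Bound).** *Let $K,k,\rho,\delta$ be as in Lemma 2, and let $A$ be a link such that $A_y$ contains the closed $2\delta$-neighborhood of $K_y$. Fix $r\ge1$ and any schedule with $T\le rk$. Define $M$ by (2) with $q=\lceil T/r\rceil$, and put*
$$C=64r(2T)^{2r}M^2/\delta .$$
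*For every $R\ge C$, every $n$ and every learner, there is an $(A,R)$-separated path of degree $r$, in dimension at most $mR$, on which*
$$\mathbb E\operatorname{err}(\widehat h)\ge\frac12-(3n^2T^2+2R)\,e^{-R/C}. \tag{3}$$
*If $r=1$, the path is a geodesic path. If in addition $T\le k/2$, then $C\le64k^2\rho^2Q^{36}/\delta$.*

**Remarks on Generated Domains.** For $r=1$, the hard instances have every property that geodesic generators are designed to exploit. Each domain on the geodesic is separated, and optimal transport between the source and target inputs carries every label correctly. A generator followed by self-training is still a learner, so (3) applies to it. Thus the construction problem left open by Wang et al. (2022) has no solution that enables adaptation in general with a subexponential sample. This remains true when $k-1$ real intermediate domains are supplied.

### 4.4 Optimal Number and Placement of Domains

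**Theorem 3 (Optimal Number of Intermediate Domains).** *Fix $r\ge1$ and a regular link $A$ of threshold degree $k$. Consider all $(A,R)$-separated paths of degree $r$, in all dimensions.*

*(a) With $rk$ intermediate domains, extrapolated self-training reaches expected target error $\varepsilon$ from $n=O(R^{2k(rk+2)}/\varepsilon^2)$ samples per domain.*

*(b) With fewer than $rk$ intermediate domains, on any schedule, a learner that guarantees expected target error at most $0.49$ needs $n\ge e^{\Omega(R)}$ as $R\to\infty$. For $r=1$, this holds already on geodesic paths.*

*The implied constants depend only on $A$ and $r$.*

**Comparison with Wang et al. (2022).** Their bound contains the path length $T\Delta$, so it does not tend to zero with $n$. Their optimal $T$ is at least the length divided by the allowed step. In Theorem 3 the error tends to zero, and the count is independent of the ratio of length to margin. The theorem also supports their preference for geodesics, for a different reason: straight trajectories have the smallest degree $r$.

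The schedule in Theorem 3(a) puts every intermediate domain near the source and then takes one long step. Spreading the domains out can forfeit the whole gain, even for halfspaces.

**Proposition 1 (Placement Matters).** *Let $A$ be the halfspace link, let $T\le R/24$, and take $t_j=\tan(\pi j/(4T))$. All gaps of this schedule are within a factor of two of each other. For every $n$ and every learner, some $(A,R)$-separated geodesic path forces expected target error at least $0.24$.*

So one well-placed domain succeeds where $\Omega(R)$ nearly evenly spaced domains fail. In particular, no guarantee based only on the largest step can recover Theorem 3.

## 5 Examples

We now apply the bounds to two families whose degree grows with $R$. The first is defined by $\min(z_1,z_2)=z_1-\operatorname{ReLU}(z_1-z_2)$. It shows that a single nonlinear unit already makes the required number of domains unbounded.

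**Proposition 2 (Intersection of Two Halfspaces).** *Let $A_y=\{z\in\mathbb R^2:y\min(z_1,z_2)\ge1\}$, and let $R$ be large. On $(A,R)$-separated paths of degree one, $O(\log R)$ intermediate domains and $n=e^{O(\log^3R)}/\varepsilon^2$ suffice for expected error $\varepsilon$. Conversely, there is a constant $c>0$ such that, on any schedule with $T\le c\log R$, guaranteeing expected error $0.49$ requires $n\ge e^{\Omega(\sqrt R)}$. The lower bound holds already on geodesic paths.*

The second family reaches the count given by the step-size rule. The *parity link* in $\mathbb R^m$ is
$$A_y=\Big\{z:\ \min_i|z_i|\ge1,\ \ \prod_i\operatorname{sign}z_i=y\Big\}.$$
It comes from the $1$-Lipschitz function $g(z)=\min_i|z_i|\cdot\prod_i\operatorname{sign}z_i$. By Theorem 1 with $P(z)=\prod_iz_i$, $m$ intermediate domains suffice on paths of degree one.

**Proposition 3 (Parity of Halfspaces).** *Let $A$ be the parity link with $m\le R/72$. For every schedule with fewer than $m$ intermediate domains, every $n$ and every learner, some $(A,R)$-separated geodesic path forces expected target error at least $0.49$.*

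## 6 Conclusion and Discussion

On polynomial paths, the number of intermediate domains needed for gradual adaptation is the degree of the path times the threshold degree of the classifier. Removing a single domain changes the sample complexity from polynomial to exponential, and generating domains does not make up the loss. Theorem 2 also transfers lower bounds from the threshold-degree literature to GDA.

These are worst-case results for separable domains and schedules fixed in advance. The algorithm needs domains close to the source, and extrapolation amplifies noise. We have not optimized the exponent in its sample size. It remains open to find the best tradeoff between domains and samples above the threshold, and to determine whether random or adaptive schedules can use fewer than $rk$ domains.

## A Proof

The lower bounds use two helper lemmas, Lemmas 3 and 4. Both are stated and proved in Appendix A.7.

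### A.1 Proof of Lemma 1 (The Signed Mean Suffices)

Put $F(w)=\mathbb E\max\{1,|f_w(X)|\}$, and let $\widehat F$ be its empirical version. The expected loss of a fixed $w$ is $F(w)-\langle w,\Gamma\rangle$. Some $w^*$ with $\|w^*\|\le W$ has loss zero. Comparing the empirical objectives of $w=\operatorname{Fit}(S,\widehat\Gamma)$ and $w^*$ gives
$$F(w)-\langle w,\Gamma\rangle\le\sup_{\|v\|\le W}(F-\widehat F)(v)+(\widehat F-F)(w^*)+2W\|\widehat\Gamma-\Gamma\|.$$
The middle term has mean zero. The function $\max\{1,|\cdot|\}$ is $1$-Lipschitz. By symmetrization and contraction, the first term therefore has mean at most twice the Rademacher complexity of $\{f_v:\|v\|\le W\}$. That complexity is at most $W/\sqrt n$. ∎

### A.2 Proof of Theorem 1 (Upper Bound)

We have $\mathbb E\|\widehat\Gamma_0-\Gamma(0)\|\le1/\sqrt n$. Lemma 1 then gives $\mathbb E\varphi(Yf_{w_0}(X_0))\le4W/\sqrt n$.

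For $j\le D$, we have $|f_{w_0}(X_{t_j})-f_{w_0}(X_0)|\le WVt_j\le1/2$. A wrong pseudo-label at time $t_j$ thus implies $Yf_{w_0}(X_0)\le1/2$, and hence a source loss of at least $1/2$. Averaged over $w_0$, this has probability at most $8W/\sqrt n$. A wrong label changes $Y\Phi(X_{t_j})$ by at most $2$, and $S_j$ is independent of $w_0$ for $j\ge1$. Therefore
$$\mathbb E\|\widehat\Gamma_j-\Gamma(t_j)\|\le\frac{16W+1}{\sqrt n}\le\frac{17W}{\sqrt n}\qquad(0\le j\le D).$$
The extrapolation weights satisfy
$$\sum_{j=0}^D|\alpha_j|\le\sum_{j=0}^D\frac{(2DVW)^D}{j!\,(D-j)!}=\frac{(4DVW)^D}{D!}\le(4eVW)^D.$$
The Lagrange remainder formula, applied to each linear functional of $\Gamma$, gives
$$\Big\|\Gamma(1)-\sum_j\alpha_j\Gamma(t_j)\Big\|\le\frac{\sup_t\|\Gamma^{(D+1)}(t)\|}{(D+1)!}.$$
Applying Lemma 1 to the target proves (1).

For the second statement, note that each row of $U_t$ has norm at most $R$. A monomial of degree $j$ in $U_tx$ is thus the inner product of $x^{\otimes j}$ with a tensor of norm at most $R^j$. Hence $\sigma_tP(U_tx)=f_w(x)$ for some $\|w\|\le W$, and every domain is $W$-separable.

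The map $t\mapsto\Phi(X_t)$ is a polynomial of degree at most $D=rk$, with norm at most one on $[0,1]$. Markov's polynomial inequality, applied to linear functionals, bounds its derivative by $2D^2$. Finally, $\Gamma$ also has degree at most $D$, so $\Gamma^{(D+1)}=0$. ∎

### A.3 Proof of Lemma 2 (Additive Sharing)

Put $s=k-q+1$. Take $\nu_\pm$, $x_0$, $\omega$ and $\Sigma$ from Lemma 3. We will construct two laws $\pi_\pm$ of $(x,b_1,\dots,b_q)\in(\mathbb Z^m)^{q+1}$. Under $\pi_y$, the point $x$ will lie in the support of $\nu_y$. For each $i$, the *view*
$$(b_1,\dots,b_{i-1},\,b_i+x,\,b_{i+1},\dots,b_q) \tag{4}$$
will have the same law under $\pi_+$ and $\pi_-$.

Identify finitely supported signed measures with Laurent polynomials. The point mass at $(x,b_1,\dots,b_q)$ corresponds to $z^x(a^1)^{b_1}\cdots(a^q)^{b_q}$, where each of $z,a^1,\dots,a^q$ is a vector of $m$ variables. Multiplication is then convolution. Taking the image under (4) is the substitution $z=a^i$.

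Let $f(z)=\sum_x(\nu_+(x)-\nu_-(x))z^x$, so that $\|f\|_1\le2$. The moments of $\nu_\pm$ of degree below $k$ agree. Hence $f$ vanishes to order at least $k$ at the all-ones point $\mathbf 1$.

**Step 1: Division.** For a Laurent polynomial $g$ and a fresh vector of variables $a$, define
$$\partial_c^ag=\frac{g(a_1,\dots,a_{c-1},z_c,\dots,z_m)-g(a_1,\dots,a_c,z_{c+1},\dots,z_m)}{z_c-a_c}.$$
Any other variables in $g$ are left unchanged. These quotients are Laurent polynomials, and telescoping gives
$$g=g|_{z=a}+\sum_c(z_c-a_c)\,\partial_c^ag. \tag{5}$$
We use two facts about them.

*Size.* Suppose every exponent vector of $z$ in $g$ has $\ell_1$-norm at most $B$. Then $\sum_c\|\partial_c^ag\|_1\le B\|g\|_1$. Moreover, the exponent vectors of $z$ and of $a$ in $\partial_c^ag$ each have $\ell_1$-norm at most $B$. Indeed, for any integer $j$, the quotient $(z_c^j-a_c^j)/(z_c-a_c)$ is a signed sum of $|j|$ monomials, each with both exponents at most $|j|$ in absolute value.

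*Order.* The operator $\partial_c^a$ lowers the order of vanishing at $\mathbf 1$, taken in all variables jointly, by at most one. Indeed, the numerator vanishes to at least the order of $g$, and the denominator vanishes to order exactly one.

**Step 2: Interpolation.** Set $f_\emptyset=f$ and $f_{c_1\dots c_l}=\partial_{c_l}^{a^l}f_{c_1\dots c_{l-1}}$. Applying (5) successively with $a^1,\dots,a^q$ gives
$$f-I=\sum_{c\in[m]^q}f_c\prod_{i=1}^q(z_{c_i}-a^i_{c_i}),\qquad\text{where}\qquad I=\sum_{l=0}^{q-1}\sum_{c\in[m]^l}f_c|_{z=a^{l+1}}\prod_{i=1}^l(z_{c_i}-a^i_{c_i}).$$
Consequently,
$$(f-I)|_{z=a^i}=0\qquad\text{for every }i. \tag{6}$$

In the variables $z$, $I$ is an ordinary polynomial of degree less than $q$. So we can write $I=\sum_{x\in\Sigma}z^xI_x(a^1,\dots,a^q)$. By Step 1, each $I_x$ has three properties:

- $\|I_x\|_1\le2\sum_{l<q}(2Q)^l\le2(2Q)^q$;
- its exponent vectors have $\ell_1$-norm at most $q(Q+1)\le2qQ$;
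- it vanishes to order at least $k-(q-1)=s$ at $\mathbf 1$.

Write $u_1,\dots,u_{qm}$ for the variables of $I_x$. Apply (5) $s$ times in these variables, each time with base point $\mathbf 1$. All the constant terms vanish, so
$$I_x=\sum_{c\in[qm]^s}g_{x,c}\prod_{i=1}^s(u_{c_i}-1),\qquad\sum_c\|g_{x,c}\|_1\le2(2Q)^q(2qQ)^s. \tag{7}$$
The exponent vectors of each $g_{x,c}$ again have $\ell_1$-norm at most $2qQ$.

**Step 3: Positivity.** Let $\theta=Q^{-7k/s}$. Let $\gamma_0(b)\propto e^{-\theta\|b\|_1}$ be a probability law on $\mathbb Z^{qm}$, and let $\gamma$ be its $s$-fold convolution.

Pointwise, $|(u_c-1)*\gamma_0|\le(e^\theta-1)\gamma_0\le2\theta\gamma_0$. Also, translating $\gamma$ by a vector $v$ multiplies its values by at most $e^{\theta\|v\|_1}$. Assign each of the $s$ factors in (7) to its own copy of $\gamma_0$. This gives
$$|I_x*\gamma|\le2(2Q)^q(4qQ\theta)^se^{2qQ\theta}\,\gamma\le Q^{-2k}\gamma. \tag{8}$$
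The last inequality uses $Q\ge8k$, which yields $e^{2qQ\theta}\le2$, $4(2Q)^q\le Q^{3k}$ and $(4qQ\theta)^s\le Q^{2s-7k}\le Q^{-5k}$.

With $I_x=0$ for $x\notin\Sigma$, define
$$\pi_+(x,b)=\nu_+(x)\gamma(b)-(I_x*\gamma)(b),\qquad\pi_-(x,b)=\nu_-(x)\gamma(b).$$
Lemma 3 gives $\nu_+\ge Q^{-2k}$ on $\Sigma$. Together with (8), this shows $0\le\pi_+\le2\,\nu_+\otimes\gamma$. Each $I_x*\gamma$ has total mass $I_x(\mathbf 1)=0$, so both $\pi_\pm$ are probability laws.

Their difference is $(f-I)*\gamma$, with the convolution taken in $b$. Taking the image under (4) commutes with this convolution. By (6), every view therefore has the same law under $\pi_+$ and $\pi_-$.

**Step 4: The shares.** Draw $(x,b)$ from $\pi_y$, and let $\mathcal S_y$ be the law of
$$\xi_j=\frac1q\Big(x_0+\omega x+\omega\sum_{l=1}^qb_l\Big)-\omega b_j,\qquad j=1,\dots,q.$$
The shares sum to $x_0+\omega x$, which proves property 1. View $i$ determines $x+\sum_lb_l$ and every $b_j$ with $j\ne i$. It therefore determines $(\xi_j)_{j\ne i}$, which proves property 2.

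For property 3, we have $\sum_j\|\xi_j\|\le2\rho+2\omega\|b\|_1$. A single coordinate $\zeta$ of $\gamma_0$ satisfies
$$\mathbb Ee^{\theta|\zeta|/2}=\frac{\tanh(\theta/2)}{\tanh(\theta/4)}\le2.$$
Since $\pi_y\le2\,\nu_y\otimes\gamma$, it follows that $\mathbb Ee^{\theta\|b\|_1/2}\le2^{sqm+1}$. By (2) and $2\omega\le\rho$,
$$\frac{2\rho}M\le\frac12,\qquad\frac{2\omega}M\le\frac\theta{Q^2}\le\frac\theta{4(sqm+1)}.$$
Jensen's inequality now gives $\mathbb E\exp(\sum_j\|\xi_j\|/M)\le e^{1/2}\sqrt2\le e$. ∎

### A.4 Proof of Theorem 2 (Lower Bound)

We may assume that the right side of (3) is positive. Otherwise a constant one-point path proves the claim.

**Construction.** Let $t_*$ be the midpoint of a largest gap of the schedule. Call an observation time *early* if it is below $t_*$, and *late* otherwise. The source is early and the target is late. Hence there are at most $T\le rq$ times of each kind.

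Put $G=(2T)^r$ and $J=\lfloor R/(16GM)\rfloor$. Since $R\ge C$, we have $J\ge R/(32GM)$. For $j=1,\dots,J$, let $\tau_j=j/J$.

- If $\tau_j\le t_*$, call block $j$ *early*, and let $H_j$ be the set of late observation times.
- If $\tau_j>t_*$, call block $j$ *late*, and let $H_j$ be the set of early observation times.

Every point of $H_j$ is at distance at least $1/(2T)$ from $\tau_j$. Partition $H_j$ into sets $H_{j,1},\dots,H_{j,q}$ of size at most $r$, allowing empty sets. Define
$$\psi_{j,i}(t)=\prod_{u\in H_{j,i}}\frac{t-u}{\tau_j-u}.$$
Then $\psi_{j,i}(\tau_j)=1$. On $[0,1]$ we have $|\psi_{j,i}|\le G$ and $|\psi_{j,i}'|\le rG$.

We define two worlds, indexed by $\sigma\in\{\pm1\}$. Draw $Y$ uniformly. Set $Y_j=Y$ for early blocks and $Y_j=\sigma Y$ for late blocks. Given $Y$, draw the tuples $\xi^j\sim\mathcal S_{Y_j}$ independently, and put
$$Z_t^j=\sum_{i=1}^q\psi_{j,i}(t)\,\xi_i^j,\qquad X_t=\frac1R\,(Z_t^1,\dots,Z_t^J).$$
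These trajectories have degree at most $r$.

**Indistinguishability.** If $t\in H_j$, then some $\psi_{j,i}(t)$ is zero. By property 2 of Lemma 2, the law of $Z_t^j$ then does not depend on $Y_j$. The blocks are independent given $Y$, so:

- at an early observation time, $(X_t,Y)$ has the same law in both worlds;
- at a late observation time, $(X_t,\sigma Y)$ has the same law in both worlds.

Thus the labeled source and all observed input marginals agree, while the target labels are opposite. The two target errors of any classifier sum to one.

**Separation.** Let $\Xi_j=\sum_i\|\xi_i^j\|$. Call an outcome *good* if
$$\max_j\Xi_j\le\frac{\delta J}{rG}\qquad\text{and}\qquad\sum_j\Xi_j\le2JM.$$
We have $J\ge\delta J/(rGM)\ge2R/C$. By property 3, conditional independence and Markov's inequality, an outcome fails to be good with probability at most
$$\eta=eJe^{-\delta J/(rGM)}+e^{-J}\le Re^{-2R/C}.$$

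On a good outcome, $\|X_t\|\le2GJM/R\le1/8$ for all $t$. Given $t\in[0,1]$, choose $j$ with $|t-\tau_j|\le1/J$. Then $\|Z_t^j-Z_{\tau_j}^j\|\le rG\,\Xi_j/J\le\delta$. By property 1, $Z^j_{\tau_j}$ lies within $\delta$ of $K_{Y_j}$. Hence $Z_t^j\in A_{Y_j}$.

So in each world, all good outcomes satisfy Definition 1 with the same $U_t$ and $\sigma_t$. Here $U_t$ is $R$ times the projection onto block $j$. The sign $\sigma_t$ is $1$ if that block is early, and $\sigma$ if it is late.

**Conclusion.** Apply Lemma 4 with $\beta=1/2$ and $N=\lceil e^{R/C}\rceil$. Appending constant coordinates preserves both separation and degree. This gives (3), in dimension $mJ+\lceil\log_2N\rceil\le mR$. For $r=1$, Lemma 4 also shows that the path is a geodesic path. The last assertion of the theorem follows from (2), because $q=T\le k/2$ implies $k/(k-q+1)\le2$. ∎

### A.5 Proof of Theorem 3 (Optimal Number of Intermediate Domains)

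For (a), fix a polynomial $P$ that attains $\deg A$. Apply Theorem 1 with $W=O(R^k)$ and $D=rk$.

For (b), regularity supplies a compact link $K$ of degree $k$ in the interior of $A$. By compactness, the hypotheses of Theorem 2 hold for some $\delta\le1\le\rho$. Having fewer than $rk$ intermediate domains means $T\le rk$, so $C$ is bounded in terms of $A$ and $r$. By (3), an error of at most $0.49$ forces $3n^2T^2+2R\ge0.01\,e^{R/C}$. ∎

### A.6 Proofs of Propositions 1–3

**Proposition 1.** Identify $\mathbb R^2$ with $\mathbb C$. Draw $\phi$ uniformly from $\{(2l+1)\pi/(4T):0\le l<4T\}$. In world $\sigma\in\{\pm1\}$, set
$$X_t=\tfrac1{12}(1+\sigma\mathrm it)\,e^{\mathrm i\phi},\qquad Y=\operatorname{sign}\cos\phi .$$
Then $\|X_t\|\le\sqrt2/12<1/8$. The unit vector in the direction $1+\sigma\mathrm it$ separates the classes with margin at least $\sin(\pi/(4T))/12\ge1/(24T)\ge1/R$.

At time $t_j$, the argument of $X_{t_j}$ is $\phi+\sigma\pi j/(4T)$. The two worlds thus differ by a rotation through $2\pi j/(4T)$, which preserves the law of $\phi$. So their input marginals agree, and their labeled sources are identical.

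At $t=1$, a point of argument $\chi$ has label $\operatorname{sign}\cos(\chi-\sigma\pi/4)$. The product of the two labels is $\operatorname{sign}\cos2\chi$. A quarter turn preserves the marginal and reverses this sign, so the labels disagree on half the mass. Apply Lemma 4 with $\beta=1/4$, $\eta=0$ and $N=300n^2T^2$.

The claim about the gaps follows from $1\le\tan'\le2$ on $[0,\pi/4]$. ∎

**Proposition 2.** For the upper bound we use the rational-function construction of Beigel et al. (1995), which Klivans and Servedio (2008) applied to margins. Define
$$B(u)=\prod_{i=0}^{\lceil\log_2R\rceil}(u+2^i)^2,\qquad E(u)=B(u)+B(-u),\qquad g(u)=\frac{B(-u)}{E(u)}.$$
Then $E\ge1$ and $0\le g\le1$ everywhere. For $u\in[1,R]$, each ratio $|u-2^i|/(u+2^i)$ is at most $1$, and one of them is at most $1/3$. So $g\le1/10$ on $[1,R]$, and $g\ge9/10$ on $[-R,-1]$. The polynomial
$$P(z)=4E(z_1)E(z_2)\big(\tfrac12-g(z_1)-g(z_2)\big)$$
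therefore satisfies $yP\ge1$ on $A_y\cap\{\|z\|\le R\}$. It has degree $O(\log R)$, and $\|P\|_1=e^{O(\log^2R)}$. Theorem 1 gives the claim.

For the lower bound we use Theorem 1.10 of Sherstov (2009). It states that a polynomial whose sign equals the conjunction of two majority functions, on disjoint sets of $v$ Boolean variables, has degree $\Omega(\log v)$.

Let $v$ be the largest odd integer at most $R^{1/78}$, and set
$$K_y=A_y\cap\{2u:u\text{ odd},\ |u|\le v\}^2.$$
Take a polynomial that separates $K$, and substitute twice a sum of $v$ signs for each coordinate. The result represents that conjunction. Hence $\deg K\ge k$ for some $k=\Theta(\log v)$.

Apply Theorem 2 with $m=2$, $\delta=1/2$, $\rho=3v$, $r=1$ and $T\le k/2$. For large $R$ we get $C\le v^{39}\le\sqrt R$, and (3) gives the claim. ∎

**Proposition 3.** Here $T\le m$. Remove from $[0,1]$ the intervals of radius $1/(4(T+1))$ around the observation times. The remainder has measure at least $1/2$. The integral of $\sum_j(t-t_j)^{-2}$ over it is at most $8(T+1)^2$. So some $t_*\in(0,1)$ satisfies $\sum_j(t_*-t_j)^{-2}\le16(T+1)^2$.

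In world $\sigma$, draw $Y$ uniformly. Then draw signs $\xi_0,\dots,\xi_T$ uniformly subject to
$$\prod_{t_j>t_*}\xi_j=Y,\qquad\prod_{t_j<t_*}\xi_j=\sigma Y.$$
Let $RX_t$ have the coordinates $\xi_j(t-t_j)/(t_*-t_j)$ for $0\le j\le T$, followed by $m$ coordinates equal to one. Then
$$\|X_t\|\le\frac{4(T+1)+\sqrt m}R\le\frac{9m}R\le\frac18.$$

For $t\le t_*$, the ratio $(t-t_j)/(t_*-t_j)$ is at least one whenever $t_j>t_*$. There are at most $m$ such coordinates of $RX_t$. Padded with constant coordinates, they form a point of $A_Y$. For $t\ge t_*$, the coordinates with $t_j<t_*$ likewise give a point of $A_{\sigma Y}$. Thus both worlds are separated.

At time $t_j$, coordinate $j$ vanishes. The other signs on the same side of $t_*$ are uniform, and independent of $Y$ and of the signs on the opposite side. Hence $(X_{t_j},Y)$ has the same law in both worlds if $t_j<t_*$, and $(X_{t_j},\sigma Y)$ does if $t_j>t_*$. Apply Lemma 4 with $\beta=1/2$, $\eta=0$ and $N=300n^2T^2$. ∎

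### A.7 Helper Lemmas

**Lemma 3 (Lattice Witness).** *In the setting of Lemma 2, let $\omega=\delta/(2k\sqrt m)$ and $\Sigma=\{x\in\mathbb Z_{\ge0}^m:\|x\|_1<k\}$. There are a point $x_0\in\mathbb R^m$ and probability laws $\nu_\pm$ on $\{x\in\mathbb Z^m:\|x\|_1\le Q\}$ such that:*

- *$\nu_+$ and $\nu_-$ have equal moments of every degree below $k$;*
- *$x_0+\omega x$ lies within $\delta$ of $K_y$ whenever $\nu_y(x)>0$;*
- *$\nu_+(x)\ge Q^{-2k}$ for all $x\in\Sigma$.*

*Proof.* Map each point to its vector of monomials of degree below $k$. The convex hulls of the images of $K_+$ and $K_-$ are compact. They intersect, since otherwise strict separation would give $\deg K<k$. So there are random vectors $Z_y\in K_y$ with equal moments below degree $k$.

We round these vectors by dithering (Gray and Stockham, 1993). Let $\zeta_1,\dots,\zeta_k$ be independent and uniform on $[0,1)$. For $0\le j<k$, the continuous function
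$$v\mapsto\mathbb E\lfloor v+\zeta_1+\dots+\zeta_k\rfloor^j$$
is a polynomial of degree at most $j$. Indeed, its $(j+1)$st distributional derivative is an average of $(j+1)$st unit forward differences of $\lfloor\cdot\rfloor^j$, and these differences vanish.

Apply this rounding independently to each coordinate of $Z_y/\omega$. The two resulting lattice laws still have equal moments below degree $k$. Each point has moved by at most $k\sqrt m$.

There are $|\Sigma|\le(m+1)^k\le Q^k$ monomials of degree below $k$, including the constant. By Carathéodory's theorem, the law for $y=+1$ can be replaced by a law on at most $|\Sigma|$ of its atoms, with the same moments. One of these atoms, $v_0$, has mass at least $1/|\Sigma|$.

Subtract $v_0$ from both random vectors, and add to each an independent uniform point of $\Sigma$. Let $\nu_\pm$ be the resulting laws, and set $x_0=\omega v_0$. The moments still agree, and $\nu_+\ge|\Sigma|^{-2}\ge Q^{-2k}$ on $\Sigma$.

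In the original scale, the total displacement is at most $\omega(k\sqrt m+k)\le\delta$. Finally, for $x$ in either support, both $x_0$ and $x_0+\omega x$ have norm at most $2\rho$. Hence $\|x\|_1\le4\rho\sqrt m/\omega=Q$. ∎

The last lemma turns two indistinguishable worlds into a single hard path, and makes straight trajectories optimal for transport. It uses a standard birthday argument; see Ben-David and Urner (2012) for a related use in domain adaptation.

**Lemma 4 (Tagging).** *Fix a schedule. Consider two laws of labeled trajectories in $\mathbb R^{d_0}$, called worlds, with the same labeled source and the same input marginal at each observation time. Suppose that:*

- *the two target errors of every classifier have average at least $\beta$, where $\beta\le1/2$;*
- *each world has a good event, of probability at least $1-\eta$, on which $\sup_t\|X_t\|\le1/8$.*

*Fix a learner, a sample size $n$ and an integer $N\ge2$ such that*
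$$\beta'=\beta-3n^2T^2/N-N\eta>0.$$
*Then some path forces expected target error at least $\beta'$. This path is uniform over $N$ good trajectories from one world, each extended by $\lceil\log_2N\rceil$ constant coordinates. If the trajectories have degree one, it is a geodesic path.*

*Proof.* Let $d_1=\lceil\log_2N\rceil$. In the ball of radius $1/2$ in $\mathbb R^{d_1}$, take a maximal set of points with pairwise distances greater than $1/4$. The balls of radius $1/4$ around these points cover the larger ball. By volume, there are at least $2^{d_1}\ge N$ points. Choose $N$ of them as tags.

Choose a world uniformly, draw $N$ independent labeled trajectories from it, and append the $i$th tag to the $i$th trajectory. Run the learner on the uniform distribution over this population.

The training data and one test point use $n(T+1)+1\le3nT$ independent uniform indices. Two of these coincide with probability at most $9n^2T^2/(2N)$. Condition on any distinct values of the indices. The corresponding trajectories are then independent draws from the chosen world. So the learner's output has the same law in both worlds and, given the world, is independent of the test trajectory. Its error probability is therefore at least $\beta$. Without conditioning, the error probability is at least $\beta-3n^2T^2/N$.

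The population contains a trajectory that is not good with probability at most $N\eta$. Hence some entirely good population gives expected error at least $\beta'$. Its points have norm at most $1/8+1/2<1$, so it is a path.

Between any two times, a good trajectory moves by at most $1/4$. Points with different tags are more than $1/4$ apart. Thus the coupling $(X_s,X_t)$ sends every atom to its nearest available atom. It is therefore optimal for every $p\in[1,\infty]$, both for the input marginals and within each class. ∎
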